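# Relative Uncertainty Learning for Non-Gaussian Signals: A Global Guarantee with Optimal Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relative uncertainty theory (RUT) trains a linear network by comparing its response to a signal with its response to white noise. The existing theory measures uncertainty by covariance determinants. We treat the Shannon criterion itself, for any finite-covariance signal observed in white Gaussian noise. A Hebbian rule followed by Gaussian rounding yields a network with exactly $q$ outputs whose expected criterion is within $q/2+\ln(q+U_\star)+4$ nats of the global optimum $U_\star$, whatever the input dimension. For explicitly given Gaussian mixtures, the rule takes polynomially many arithmetic operations for all $q$. From samples alone, its cost is polynomial in the dimension and in a covariance bound for each fixed $q$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can lower either the coefficient $1/2$ of $q$ or the coefficient $1$ of the logarithm.

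**Keywords:** Relative uncertainty; Information maximization; Unsupervised neural learning; Riesz potential; Hardness of approximation.

## 1 Introduction

Relative uncertainty theory, proposed by Xu [17] and analyzed by Fiori [6], seeks the linear network that concentrates the most information about a signal in a given number of outputs. A reference noise is fed to the same network, so that nothing is gained by enlarging the weights.

In [6] uncertainty is a function of a covariance determinant, and the optimal networks perform principal subspace analysis (PSA). For Gaussian signals this agrees with Shannon's measure. For other signals, [6] observes that the determinant loses information.

That loss is unbounded. Let a signal, observed in unit noise, have $2q$ independent coordinates, half equal to $\pm2A$ with equal probabilities and half distributed as $N(0,A^2)$. PSA selects the binary coordinates and retains at most $q\ln2$ nats. The other coordinates carry at least $q\ln A$ nats.

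We therefore ask how closely an efficient rule can approach the best network when uncertainty is Shannon entropy. Write $U_\star$ for the optimum. We prove the following.

- For every finite-covariance signal in white Gaussian noise, an explicit rule has expected loss at most $q/2+\ln(q+U_\star)+4$. It runs in polynomial time for given Gaussian mixtures. It also runs from samples alone, at a cost exponential in $q$ (Theorem 5).
- For one output and a signal uniform on a list of $n$ points, it is NP-hard to distinguish $U_\star\ge\ln n-4$ from $U_\star\le\ln n-(1-\varepsilon)\ln\ln n$ (Theorem 8).
- For such signals with $q\sim\sqrt{\ln n}$, a gap of $(1-\varepsilon)q/2$ is NP-hard (Theorem 10).

Thus the fraction of information lost tends to zero as $U_\star/q\to\infty$, uniformly over signals and dimensions, and each coefficient of the loss is optimal. The guarantee is additive and says nothing when $U_\star$ is smaller than the stated loss.

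Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves two entropy inequalities, from which Section 5 derives the learning theorem. Section 6 proves the lower bounds. Sections 7 and 8 contain complements and conclusions.

## 2 Generalities on information-maximizing projections

With Shannon entropy, RUT becomes a form of Linsker's infomax principle [12]. It has been pursued for Parzen density estimates [16] and for the design of compressive measurements [2, 3], through local optimization, approximations or special signal models. Payaró and Palomar [13] showed that a related precoding problem is concave in the squared singular values of the precoder. They proved NP-hardness of a minimum-distance surrogate, and noted that this does not prove hardness for mutual information. We know of no published dimension-free additive guarantee for arbitrary signals, nor of a matching lower bound.

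Sharp thresholds are known for objectives built from finitely many quadratic forms. Ebrahimnejad, Nagda and Oveis Gharan [4] settled products of linear forms. Peregudin [14] obtained matching algorithms and hardness for power means of common-subspace volumes, and credits Yuan with rounding by orthonormalized Gaussian columns. Our Theorem 10 is a version of this volume phenomenon for point signals and growing $q$. Entropy also depends on how different parts of a distribution overlap after projection, at every scale. This is the source of our logarithmic term.

We borrow several tools.

- Averaging over projections to obtain a Riesz potential is Kaufman's method [10], developed for measures in [5, 9].
- Convex formulations of neighbor-based metric learning appear in [7].
- The analysis of projected gradient steps is Zinkevich's [18].
- The linear encoding of label cover comes from [8, 1].
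- Digit expansions with slowly varying slopes were used by Sawyer [15] and Keich [11] to construct Besicovitch-type sets.

Our main new steps are to use the critical Riesz potential as a concave relaxation of entropy with sharp coefficients, and to use a Besicovitch construction as a hardness gadget.

## 3 General definitions and problem formulation

Our conventions are these.

- The symbols $h$ and $I(\cdot\,;\cdot)$ denote differential entropy and mutual information, in nats.
- The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices. We write $[L]=\{1,\dots,L\}$.
- The vector $g\sim N(0,I_q)$ is independent of all other variables.
- The cost of the learning rule is counted in real arithmetic, with exact elementary functions, eigendecompositions, and uniform and Gaussian draws. Round-off is not analyzed. The lower bounds concern rational inputs in the Turing model.

**Definition 1 (Shannon relative uncertainty).** *Let $x=s+\xi\in\mathbb R^p$, where $E|s|^2<\infty$ and $\xi\sim N(0,I_p)$ is independent of $s$. For a $p\times q$ matrix $W$ of rank $q$, set*
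$$U(W):=h(W^Tx)-h(W^T\xi)=I(s;W^Tx),\qquad U_\star:=\sup_WU(W).$$

The value $U(W)$ is nonnegative and depends only on the range of $W$, so we may take $W^TW=I_q$. If $x$ is Gaussian with covariance $\Sigma_x$, then
$$e^{2U(W)}=\frac{\det(W^T\Sigma_xW)}{\det(W^TW)},$$
a ratio of the kind studied in [6].

We call $s$ an *$n$-point signal* if it is uniform on a list of $n$ rational points, with repetitions allowed. Then $x$ has a Parzen density and $U_\star\le\ln n$.

**Definition 2 (Riesz uncertainty).** *Let $x'$ be an independent copy of $x$, and let $E'$ average over $x'$ only. For $P\succeq0$ and $\theta\ge0$, set*
$$k_P(u):=(1+u^TPu)^{-q/2},\qquad R_\theta(P):=-E\ln\big[\theta+E'k_P(x-x')\big],\qquad R:=R_0 .$$

These quantities are finite and nondecreasing in $P$, and $R_\theta\le R$.

## 4 Two lemmas on the Riesz uncertainty

The first lemma converts a matrix $P$ into a network with $q$ outputs.

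**Lemma 3 (Rounding).** *Let $P\succ0$, and let $B$ have $q$ independent $N(0,P)$ columns. Then*
$$E\,U(B)\ge R(P)-\frac q2-\frac q2\ln(1+\operatorname{tr}P).$$

**Proof.** Put $z=B^Tx+g$, and let $\phi$ be the density of $g$. Given $B$, the density of $z$ evaluated at $z$ is $E'\phi(B^T(x-x')+g)$.

For fixed $u$, the vector $B^Tu+g$ has law $N(0,(1+u^TPu)I_q)$. Therefore
$$E_{B,g}\,\phi(B^Tu+g)=[2\pi(2+u^TPu)]^{-q/2}\le(2\pi)^{-q/2}k_P(u).$$
Jensen's inequality in $(B,g)$, with $x$ fixed, gives
$$h(z\mid B)\ge\frac q2\ln(2\pi)+R(P).$$

By data processing,
$$E\,U(B)\ge I(s;z\mid B)=h(z\mid B)-\tfrac12E\ln\det\big[2\pi e(I_q+B^TB)\big].$$
Finally, $E[B^TB]=(\operatorname{tr}P)I_q$ and $\ln\det$ is concave. □

The second lemma goes in the opposite direction. It uses the fact that $(1+|u|^2)^{-q/2}$ only just fails to be integrable on $\mathbb R^q$.

**Lemma 4 (Relaxation).** *If $W^TW=I_q$ and $U=U(W)$, then*
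$$R(WW^T)\ge U+\frac q2\ln q-\ln\frac{q+U}{\sqrt q}-1.3 .$$

**Proof.** Let $y=W^Tx$ have density $f$, and put $y'=W^Tx'$. For $0<\nu\le1$, consider the probability density
$$\tau(u)=C_\nu^{-1}(1+|u|^2)^{-(q+\nu)/2},\qquad C_\nu=\frac{\pi^{q/2}\,\Gamma(\nu/2)}{\Gamma((q+\nu)/2)},$$
on $\mathbb R^q$. Jensen's inequality gives
$$\big[E'(1+|y-y'|^2)^{-q/2}\big]^{1+\nu/q}\le C_\nu\,(f*\tau)(y).$$
Since $f*\tau$ is a probability density,
$$-E\ln(f*\tau)(y)\ge h(y)=U+\frac q2\ln(2\pi e).$$
Combining the two inequalities, we obtain
$$\Big(1+\frac\nu q\Big)\Big(R(WW^T)-\frac q2\ln q\Big)\ge U-\Delta,\tag{1}$$
where $\Delta:=\ln C_\nu+\frac{q+\nu}2\ln q-\frac q2\ln(2\pi e)$.

We have $\Gamma(\nu/2)\le2/\nu$. With $a=(q+\nu)/2$, Stirling's lower bound gives
$$\ln\Gamma(a)\ge\Big(a-\frac12\Big)\ln\frac q2-a+\frac12\ln(2\pi).$$
Hence
$$\Delta\le\ln\frac{\sqrt q}\nu+\frac\nu2(1+\ln2)-\frac12\ln\pi\le\ln\frac{\sqrt q}\nu+0.3 .$$
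The last expression is positive and $U\ge0$, so (1) implies
$$R(WW^T)-\frac q2\ln q\ge U-\frac{\nu U}q-\ln\frac{\sqrt q}\nu-0.3 .$$
Choose $\nu=q/(q+U)$. □

## 5 Principal result about Shannon RUT

The learning rule evolves in the convex set
$$\mathcal D=\{P=P^T:\ P\succeq I_p/p,\ \operatorname{tr}P\le q+1\}.$$
Fix $\theta\ge0$, and set $P_1=I_p/p$ and $T=q^3p^2$. For $t=1,\dots,T$, perform three steps.

1. Draw a fresh input $x$.
2. With probability $\theta/[\theta+E'k_{P_t}(x-x')]$, set $u=0$. Otherwise draw a neighbor $x'$ from the input law reweighted by $k_{P_t}(x-x')$, and set $u=x-x'$.
3. With $\operatorname{proj}_{\mathcal D}$ denoting Euclidean projection, make the Hebbian update
$$P_{t+1}=\operatorname{proj}_{\mathcal D}\Big(P_t+\frac1{qp^2}\,\frac{uu^T}{1+u^TP_tu}\Big).$$

At the end, choose $t\in[T]$ uniformly, draw $q$ independent $N(0,P_t)$ vectors, and orthonormalize them to obtain $\hat W$.

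**Theorem 5 (Global guarantee).** *For $x$ as in Definition 1, the bound*
$$E\,U(\hat W)\ge U_\star-\frac q2-\ln(q+U_\star)-4\tag{2}$$
*holds in both of the following cases.*

*(a) The parameter $\theta$ is zero. If, in addition, $s$ is a given mixture of $n$ possibly degenerate Gaussians, the rule runs in expected time polynomial in $n$, $p$ and $\ln(1+\operatorname{tr}\Sigma_x)$.*

*(b) The law of $x$ is a mixture of $n$ arbitrary laws with covariances at most $\lambda I_p$, where $\lambda\ge1$, and $\theta=n^{-1}(3q^2\lambda)^{-q/2}$. The rule then needs only $n$, $\lambda$ and independent samples of $x$. The expected number of samples is at most*
$$q^3p^2\big[2+n(3q^2\lambda)^{q/2}\big],$$
*with work polynomial in $p$ per sample.*

Case (b) with $n=1$ covers every input of Definition 1.

**Proof.** *Optimization.* Let $u$ be drawn by steps 1 and 2 at $P\in\mathcal D$, and put
$$G=\frac q2\,\frac{uu^T}{1+u^TPu}.$$
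For any $Q\succeq0$,
$$E\Big[\frac{k_Q(u)}{k_P(u)}\,\Big|\,x\Big]=\frac{\theta+E'k_Q(x-x')}{\theta+E'k_P(x-x')}.$$
Jensen's inequality and $\ln a\le a-1$ give
$$R_\theta(Q)-R_\theta(P)\le\frac q2E\ln\frac{1+u^TQu}{1+u^TPu}\le E\operatorname{tr}[G(Q-P)].\tag{3}$$
Thus $R_\theta$ is concave on $\mathcal D$, with stochastic supergradient $G$. Also $|G|\le qp/2$, because $P\succeq I_p/p$.

Fix an orthonormal $W$ and take $Q=WW^T+I_p/p\in\mathcal D$. Step 3 moves along $G_t$ with step size $\gamma=2/(q^2p^2)$. Projection does not increase the distance to $Q$, so
$$2\gamma\operatorname{tr}[G_t(Q-P_t)]\le|Q-P_t|^2-|Q-P_{t+1}|^2+\gamma^2|G_t|^2 .$$
Sum over $t$, and use (3) and $|Q-P_1|^2=q$:
$$R_\theta(Q)-\frac1T\sum_tE\,R_\theta(P_t)\le\frac q{2\gamma T}+\frac{\gamma q^2p^2}8=\frac12 .$$
By monotonicity and Lemma 3,
$$E\,U(\hat W)\ge R_\theta(WW^T)-\frac12-\frac q2-\frac q2\ln(q+2).\tag{4}$$

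*The effect of $\theta$.* In case (b), let $x$ come from component $a$, which has weight $\pi_a$ and mean $m_a$. Put
$$Z=1+|W^T(x-m_a)|^2+q\lambda ,$$
so that $EZ\le3q\lambda$. Restricting $x'$ to component $a$ and using convexity gives $E'k_{WW^T}(x-x')\ge\pi_aZ^{-q/2}$. Hence
$$
\begin{aligned}
R(WW^T)-R_\theta(WW^T)&\le E\ln\Big[1+\frac1{n\pi_a}\Big(\frac Z{3q^2\lambda}\Big)^{q/2}\Big]\\
&\le E\ln\Big(1+\frac1{n\pi_a}\Big)+\frac q2E\ln^+\frac Z{3q^2\lambda}\\
&\le\ln2+\frac1{2e}<0.9 .
\end{aligned}
$$
The last line uses Jensen's inequality and $\ln^+z\le z/e$. In case (a) the difference is zero.

Now combine this estimate with (4), Lemma 4 and $\frac q2\ln(1+2/q)\le1$. The constants add up to $3.7$. Taking the supremum over $W$ proves (2).

*Cost in case (b).* Repeat the following trial. With probability $\theta/(1+\theta)$, stop with $u=0$. Otherwise draw a sample $x'$ and accept it with probability $k_P(x-x')\le1$. This realizes step 2 exactly, in at most $1+1/\theta$ trials on average.

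*Cost in case (a).* Given $x$ and $P$, write $\sigma=r^{2/q}$ and
$$F(r)=E'\exp\{-\sigma[1+(x-x')^TP(x-x')]\},\qquad r>0 .$$
The integral over $r$ of the exponential is $\Gamma(1+q/2)\,k_P(x-x')$. It therefore suffices to draw $r$ with density proportional to $F$, and then to draw $x'$ from the input law tilted by that exponential. For a Gaussian mixture, $F$ is a sum of $n$ explicit Gaussian integrals, and the tilted law is an explicit Gaussian mixture.

We draw $r$ by rejection. Let
$$\sigma_0=[1+E'(x-x')^TP(x-x')]^{-1},\qquad r_j=2^j\sigma_0^{q/2},\qquad \sigma_j=r_j^{2/q},$$
and let $m$ be the first index with $\sigma_m\ge q$. The function $F$ is decreasing, and $F(r_0)\ge1/e$ by Jensen's inequality. For $r\ge r_m$,
$$F(r)/F(r_m)\le e^{-(\sigma-\sigma_m)}\le(\sigma_m/\sigma)^q=(r_m/r)^2 .$$
Use the envelope equal to $1$ on $(0,r_0)$, to $F(r_j)$ on $[r_j,r_{j+1})$ for $j<m$, and to $F(r_m)(r_m/r)^2$ thereafter. Its mass is
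$$r_0+\sum_{j=0}^mr_jF(r_j)\le(e+2)\int_0^\infty F .$$
So fewer than five proposals are needed on average. Moreover $Em=O\big(q\ln(2+q\operatorname{tr}\Sigma_x)\big)$.

In both cases, the projection onto $\mathcal D$ requires one eigendecomposition and a thresholding of the eigenvalues. □

## 6 Optimality of the two coefficients

### 6.1 Encoding label cover as a signal

A label cover instance consists of a regular graph $(V,\mathcal E)$ and maps $\pi_{ev}:[L]\to[L']$, one for each edge $e$ and endpoint $v$. A labeling $A:V\to[L]$ satisfies $e=\{v,w\}$ if $\pi_{ev}(A(v))=\pi_{ew}(A(w))$. We use the following theorem of [8], as stated in [1, Section 2].

**Theorem 6 (Smooth label cover).** *For all $\zeta,\gamma>0$ there are constants $L,L'$, and a constant $D$ depending only on $\zeta$, such that it is NP-hard to distinguish:*

- *YES: some labeling satisfies every edge.*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

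*This holds for instances with three properties.*

1. *For each $v$ and $i\ne j$, at most a fraction $\gamma$ of the edges at $v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*
2. *Every fiber of every $\pi_{ev}$ has at most $D$ elements.*
3. *Any $\delta|V|$ vertices span at least $\delta^2|\mathcal E|/2$ edges.*

Call an array $(b_{v,i})$ of vectors in a Euclidean space *consistent* if
$$\sum_{i\in\pi_{ev}^{-1}(j)}b_{v,i}=\sum_{i\in\pi_{ew}^{-1}(j)}b_{w,i}\qquad\text{for all }e=\{v,w\}\text{ and }j\in[L'].$$
Put $\|b_v\|^2=\sum_i|b_{v,i}|^2$. Given $\eta\in(0,1/3]$, call $v$ *peaked* if $\max_i|b_{v,i}|>\eta\|b_v\|$.

The next lemma adapts the decoding argument of [1]. We need a version with no assumption on the sizes $\|b_v\|$.

**Lemma 7.** *For each $\eta$ there are $\zeta,\gamma$ such that, in the NO case, every consistent array has at most $\eta|V|$ peaked vertices.*

**Proof.** Take $\zeta=\eta^6/64$ and $\gamma=\eta^6/(1024D^4)$, and suppose the conclusion fails. For a peaked $v$, let
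$$A_v=\{i:|b_{v,i}|\ge\eta\|b_v\|/2\},\qquad A'_v=\{i:|b_{v,i}|\ge\eta\|b_v\|/(4D)\}.$$
These sets have at most $4/\eta^2$ and $16D^2/\eta^2$ elements respectively.

At least $\eta^2|\mathcal E|/2$ edges join peaked vertices. By property 1, at most $\gamma(16D^2/\eta^2)^2|\mathcal E|=\eta^2|\mathcal E|/4$ of them have an endpoint $v$ at which $\pi_{ev}$ is not injective on $A'_v$.

Take any remaining edge $e=\{v,w\}$, with $\|b_v\|\ge\|b_w\|$. Choose $i$ with $|b_{v,i}|>\eta\|b_v\|$. The sum over the fiber containing $i$ has norm at least $\frac34\eta\|b_v\|\ge\frac34\eta\|b_w\|$. In the matching fiber at $w$, labels outside $A'_w$ contribute at most $\frac14\eta\|b_w\|$, and at most one label lies in $A'_w$. That fiber therefore meets $A_w$.

Label each peaked $v$ independently and uniformly from $A_v$. The expected fraction of satisfied edges is at least $(\eta^2/4)^3=\zeta$, a contradiction. □

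Both reductions use the same construction. Write $N=|V|$. We may assume that $N$ is large, since instances with bounded $N$ can be solved directly.

A *gadget* is a family of rational vectors $z_i(o,\omega)\in\mathbb R^q$, $i\in[L]$, where $o$ and $\omega$ range over finite sets. Number the pairs $(v,o)$ by $\ell=1,\dots,K$, and take the least integer $\Lambda\ge2(K+\max|z_i|)$. Let $p=NLq$, and let $\Pi$ be the orthogonal projector onto the consistent $\mathbb R^q$-valued arrays. It is rational and computable in polynomial time.

For uniform $(v,o,\omega)$, form the array whose entries at $v$ are $z_i(o,\omega)+\Lambda\ell e_1$ and whose other entries vanish. The signal $s$ is the image of this array under $\lceil\sqrt N\rceil\,\Pi$. Put $\kappa=\lceil\sqrt N\rceil/\sqrt N\in[1,2]$.

*The YES case.* Let $A$ satisfy all edges. Give $W$ the block $I_q/\sqrt N$ at each position $(v,A(v))$, and zero blocks elsewhere. Then $W$ is orthonormal, $\Pi W=W$, and
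$$W^Ts=\kappa\,(z_{A(v)}+\Lambda\ell e_1).$$
The index $\ell$ can be recovered from $W^Ts+g$ unless $|g_1|\ge K$, an event of probability at most $K^{-2}$. By Fano's inequality, its conditional entropy is at most $1$. The chain rule and $\kappa\ge1$ give
$$U_\star\ge\ln K-1+\min_{i,o}I\big(\omega;z_i(o,\omega)+g\big).\tag{5}$$

*An arbitrary network.* For orthonormal $W$, let $b_{v,i}$ be the $q\times q$ blocks of $\lceil\sqrt N\rceil\,\Pi W$. They form a consistent array with $E_v\|b_v\|^2\le\kappa^2q$. Conditioning on $\ell$ gives
$$U(W)\le\ln K+E_{v,o}\,I\Big(\omega;\sum_ib_{v,i}^Tz_i(o,\omega)+g\Big).\tag{6}$$

### 6.2 The logarithmic term

The first gadget takes well-separated values in each single coordinate. Any balanced combination of coordinates, however, nearly cancels at some scale.

**Theorem 8.** *For every $\varepsilon\in(0,1)$, given an $n$-point signal with $q=1$, it is NP-hard to distinguish*
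$$U_\star\ge\ln n-4\qquad\text{from}\qquad U_\star\le\ln n-(1-\varepsilon)\ln\ln n .$$

**Proof.** Take $\eta=\varepsilon/3$, $d=\lceil\log_2N\rceil$ and $J=4^L$. Enumerate all pairs $(S,\chi)$, with $S\subseteq[L]$ and $\chi\in\{\pm1\}^L$, by $m=0,\dots,J-1$. For the $m$th pair and $0\le j<d$, set
$$c_{m,j,i}=\begin{cases}\chi_i(1+3j/d),&i\in S,\\ 2\chi_i,&i\notin S.\end{cases}$$
The index $o$ is trivial, and $\omega$ consists of $Jd$ binary digits $\omega_{m,j}$. Define
$$z_i(\omega)=\sum_{m,j}\omega_{m,j}\,2^{m(d+2)+j}c_{m,j,i}.$$
Then $K=N$, and $n=N2^{Jd}$ is polynomial in $N$.

*The YES case.* Fix $i$ and order the coefficients of the digits lexicographically. Their absolute values start at $1$ or more, and at least double at each step. Each therefore exceeds the sum of its predecessors by at least $1$. So the $2^{Jd}$ values of $z_i$ are $1$-separated.

The density of $z_i+g$ is consequently at most $(1+2\phi(0))2^{-Jd}\le2^{1-Jd}$. Thus
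$$I(\omega;z_i+g)\ge(Jd-1)\ln2-\tfrac12\ln(2\pi e)\ge Jd\ln2-3 ,$$
and (5) gives $U_\star\ge\ln n-4$.

*The NO case.* By Lemma 7 and Markov's inequality, at least a fraction $1-2\eta$ of the vertices are not peaked and satisfy $\|b_v\|^2\le4/\eta$. We claim that each such vertex satisfies
$$I\Big(\omega;\sum_ib_{v,i}z_i+g\Big)\le Jd\ln2-\ln d+O(1),\tag{7}$$
where constants depend only on $\varepsilon$.

This is clear if $b_v=0$. Otherwise put $\mu=\sum_i|b_{v,i}|\le2\sqrt{L/\eta}$. Every $|b_{v,i}|$ is at most $\mu/3$. By adding indices one at a time, and passing to the complement if necessary, we find $S$ with
$$\beta:=\sum_{i\in S}|b_{v,i}|\in[\mu/3,\mu/2].$$
Choose $\chi$ so that $\chi_ib_{v,i}\ge0$ on $S$ and $\chi_ib_{v,i}\le0$ off $S$. For the corresponding $m$,
$$\sum_ib_{v,i}c_{m,j,i}=\beta\Big(1+\frac{3j}d\Big)-2(\mu-\beta)=\frac{3\beta}d\,(j-j_0)$$
for some real $j_0\in[d/3,d]$.

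Let $j_*=\lfloor j_0\rfloor$, so that $2^{j_*}\ge d$ for large $N$. Call the first $md+j_*$ digits *low*. Their total contribution to $\sum_ib_{v,i}z_i$ has absolute value at most
$$2^{m(d+2)}\Big[4\mu+\frac{3\beta}d\sum_{j<j_*}2^j(j_*-j+1)\Big]\le13\mu\,\frac{2^{m(d+2)+j_*}}d\le C\,\frac{2^{md+j_*}}d .$$
Here $C$ is a constant, because $m<J$.

Bound the information in the other digits by their entropy. Conditionally on them, apply the Gaussian capacity bound to the low digits. The left side of (7) is then at most
$$(Jd-md-j_*)\ln2+\tfrac12\ln\big(1+C^2\,4^{md+j_*}/d^2\big).$$
Since $2^{j_*}\ge d$, this proves (7).

Every other vertex contributes at most $Jd\ln2$. By (6),
$$U_\star\le\ln n-(1-2\eta)\ln d+O(1).$$
Finally, $\ln d=\ln\ln n+O(1)$ and $2\eta<\varepsilon$. □

### 6.3 The linear term

To separate the two terms of (2), the number of outputs must grow faster than $\ln\ln n$ while $L$ stays fixed. We therefore need an estimate that is uniform in $q$.

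**Lemma 9.** *Let $b_1,\dots,b_L$ be $q\times q$ matrices, let $O_1,\dots,O_L$ be independent uniform signed permutation matrices, and put $M=\sum_iO_ib_i$. For every $\delta>0$,*
$$E\det(\delta^2I_q+M^TM)\le L\,\frac{q!}{q^q}\,e^{\delta q}\Big(\delta+\frac{\sum_i|b_i|^2+2\max_i|b_i|^2}q\Big)^q .$$

**Proof.** Let $A$ be a subset of the $Lq$ rows of $b_1,\dots,b_L$, with $a_i$ rows from $b_i$ and $a=\sum_ia_i\le q$ rows in all. Let $G_A$ be its Gram determinant, with $G_\emptyset=1$.

The determinant on the left is the sum, over subsets of the rows of $M$, of their squared exterior products, weighted by $\delta^2$ for each omitted row. Expand these exterior products by multilinearity. Averaging over the signs removes all cross terms. A term $G_A$ remains exactly when the permutations send the rows of $A$ to distinct positions. Writing $(q)_a=q!/(q-a)!$, we obtain
$$E\det(\delta^2I_q+M^TM)=\sum_A\delta^{2(q-a)}G_A\,\frac{(q)_a}{\prod_i(q)_{a_i}} .\tag{8}$$

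For $0\le k\le q$,
$$\ln\frac{q^k}{(q)_k}\le-q\int_0^{k/q}\ln(1-t)\,dt\le\frac{k^2}q .$$
Since $\sum_ia_i^2/q\le\max_ia_i$, it follows that $q^a/\prod_i(q)_{a_i}\le\sum_ie^{a_i}$. In addition,
$$\frac{(q)_a}{q^a}=\frac{q!}{q^q}\,\frac{q^{q-a}}{(q-a)!}\le\frac{q!}{q^q}\,\delta^{-(q-a)}e^{\delta q}.$$
Thus (8) is at most $(q!/q^q)e^{\delta q}$ times
$$\sum_i\sum_A\delta^{q-a}e^{a_i}G_A=\sum_i\det\Big(\delta I_q+\sum_lb_l^Tb_l+(e-1)b_i^Tb_i\Big),$$
where the equality is the Cauchy–Binet formula. The arithmetic-geometric mean inequality completes the proof. □

**Theorem 10.** *For every $\varepsilon\in(0,1)$, given an $n$-point signal, a number of outputs $q\sim\sqrt{\ln n}$ and a threshold $U_0$, it is NP-hard to distinguish $U_\star\ge U_0$ from $U_\star\le U_0-(1-\varepsilon)q/2$.*

**Proof.** Take $\eta=\varepsilon/16$, an integer $\rho\ge8/\varepsilon$, and $\delta=1/\rho$. Let $y(\omega)\in\mathbb R^q$ have independent coordinates, each equal to $\rho/r$ times a sum of $r^2$ independent signs.

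As $r\to\infty$, the law of $y_1$ tends to $N(0,\rho^2)$. Mutual information is weakly lower semicontinuous, and $\frac12\ln(1+\rho^2)>\ln\rho$. We may therefore fix $r=r(\rho)$ so that $I(y_1;y_1+g_1)\ge\ln\rho$.

Let $o=(O_1,\dots,O_L)$ range over tuples of signed permutation matrices, and set $z_i=O_i^Ty$. With $q=\lceil\sqrt{\ln N}\rceil$,
$$n=N(2^qq!)^L2^{r^2q}=N^{1+o(1)}.$$
In the YES case, (5) gives $U_\star\ge U_0:=\ln K-1+q\ln\rho$.

In the NO case, the output in (6) is $M^Ty+g$ with $M=\sum_iO_ib_{v,i}$. By the Gaussian entropy bound, its information is at most
$$q\ln\rho+\tfrac12\ln\det(\delta^2I_q+M^TM).$$
Apply Jensen's inequality in $o$, and then Lemma 9. The bracket in that lemma is at most $\delta+\|b_v\|^2/q$ multiplied by $3$ at peaked vertices, and by $1+2\eta^2$ elsewhere. By Lemma 7 and concavity, the average logarithm of the bracket is at most
$$\ln(\delta+\kappa^2)+2\eta^2+\eta\ln3\le\delta+(\kappa^2-1)+4\eta .$$
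Using $q!/q^q\le e\sqrt q\,e^{-q}$, we conclude that
$$U_\star\le U_0+1+\tfrac12\ln(eL\sqrt q)-\frac q2\big[1-2\delta-4\eta-(\kappa^2-1)\big].$$
Here $2\delta+4\eta\le\varepsilon/2$, while $\kappa\to1$ and $q\to\infty$ as $N\to\infty$. □

**Corollary 11.** *Let $c_1,c_2,c_3\ge0$. Suppose a randomized polynomial-time algorithm returns, for every point signal and every $q\le p$, a network with*
$$E\,U(\hat W)\ge U_\star-c_1q-c_2\ln(q+U_\star)-c_3 .$$
*If $c_1<1/2$ or $c_2<1$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof.** Recall that $U_\star\le\ln n$. If $c_2<1$, use Theorem 8. If $c_1<1/2$, use Theorem 10, where $\ln(q+U_\star)=o(q)$. For small $\varepsilon$ and large instances, the expected loss is at most $1-2\alpha$ times the gap, for some constant $\alpha>0$.

The loss is nonnegative. By Markov's inequality it is at most $1-\alpha$ times the gap with probability at least $\alpha$, and repetition amplifies this probability.

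The gap tends to infinity, so it remains to estimate $U(W)$ to within $1$ for a given orthonormal $W$. If $s_1,\dots,s_n$ are the listed points, then $U(W)$ is the mean of
$$\iota=\ln\frac{\phi(g)}{n^{-1}\sum_j\phi(W^T(s-s_j)+g)} .$$
We have $\iota\le\ln n$ and $Ee^{-\iota}=1$, hence $E\iota^2=O(\ln^2n)$. Averaging polynomially many samples of $\iota$ therefore decides the label cover instance with bounded error. □

## 7 Complements and discussion

### 7.1 Comparison with untrained networks

The two lemmas also bound what learning can gain. Take $P=(q/p)I_p$ in Lemma 3, so that the range of $B$ is uniformly distributed. For orthonormal $W$,
$$1+u^TPu\ge\frac qp\,(1+|W^Tu|^2).$$
Lemma 4 then shows that, for every input of Definition 1,
$$E\,U(B)\ge U_\star-\frac q2\ln\frac{ep}q-\ln(q+U_\star)-2 .$$

The dependence on $p$ is real. If $s$ is Gaussian with variance $A^2$ on a $q$-dimensional subspace, then $U_\star=\frac q2\ln(1+A^2)$, whereas concavity gives $E\,U(B)\le\frac q2\ln(1+A^2q/p)$. The learning rule removes the term $\frac q2\ln(p/q)$.

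### 7.2 Limits of the results

- The two coefficients are shown to be optimal on separate families of signals. We have not proved that the sum of both terms is necessary on a single family.
- The sample bound of Theorem 5(b) is exponential in $q$. Polynomial cost for all $q$ is proved only for given Gaussian mixtures, which include the point signals of Section 6.
- The rule stores a $p\times p$ matrix during learning, although the final network has $pq$ weights.

## 8 Conclusions

For non-Gaussian signals, the determinant criterion of RUT can miss an unbounded amount of information. The Riesz uncertainty is a concave replacement that applies to every finite-covariance signal in white Gaussian noise. It leads to networks whose expected loss is half a nat per output, plus a logarithmic term and a constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither coefficient can be reduced in polynomial time.

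## References

[1] J. Briët, O. Regev and R. Saket, *Tight hardness of the non-commutative Grothendieck problem*, Theory of Computing, Vol. 13, 2017; arXiv:1412.4413

[2] W.R. Carson, M. Chen, M.R.D. Rodrigues, R. Calderbank and L. Carin, *Communications-inspired projection design with application to compressive sensing*, SIAM Journal on Imaging Sciences, Vol. 5, 2012

[3] H.S. Chang, Y. Weiss and W.T. Freeman, *Informative sensing*, arXiv:0901.4275, 2009

[4] F. Ebrahimnejad, A. Nagda and S. Oveis Gharan, *On approximability of the permanent of PSD matrices*, arXiv:2404.10959, 2024

[5] K.J. Falconer and J.D. Howroyd, *Packing dimensions of projections and dimension profiles*, Math. Proc. Cambridge Philosophical Society, Vol. 121, 1997

[6] S. Fiori, *Relative uncertainty learning theory: An essay*, International Journal of Neural Systems, Vol. 14, 2004

[7] A. Globerson and S. Roweis, *Metric learning by collapsing classes*, Advances in Neural Information Processing Systems 18, 2005

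[8] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, *Bypassing UGC from some optimal geometric inapproximability results*, ACM Transactions on Algorithms, Vol. 12, 2016

[9] B.R. Hunt and V.Yu. Kaloshin, *How projections affect the dimension spectrum of fractal measures*, Nonlinearity, Vol. 10, 1997

[10] R. Kaufman, *On Hausdorff dimension of projections*, Mathematika, Vol. 15, 1968

[11] U. Keich, *On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$*, Bulletin of the London Mathematical Society, Vol. 31, 1999

[12] R. Linsker, *Self-organization in a perceptual network*, Computer, Vol. 21, 1988

[13] M. Payaró and D.P. Palomar, *On optimal precoding in linear vector Gaussian channels with arbitrary input distribution*, arXiv:0904.4900, 2009

[14] A. Peregudin, *Sharp approximation thresholds for power means of common-subspace volumes*, arXiv:2610.39148, 2026

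[15] E. Sawyer, *Families of plane curves having translates in a set of measure zero*, Mathematika, Vol. 34, 1987

[16] P. Viola, N.N. Schraudolph and T.J. Sejnowski, *Empirical entropy manipulation for real-world problems*, Advances in Neural Information Processing Systems 8, 1995

[17] L. Xu, *Theories for unsupervised learning: PCA and its nonlinear extension*, Proc. of International Joint Conference on Neural Networks, pp. 1252–1257, 1994

[18] M. Zinkevich, *Online convex programming and generalized infinitesimal gradient ascent*, Proc. of International Conference on Machine Learning, 2003
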